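# How much can selection inflate a canonical correlation? Sharp angle laws for data-selected sub-networks under Gaussian sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal neuroimaging studies often select structural predictors and a functional sub-network, and then report their canonical correlation in the same subjects. We determine how far this number can be from the correlation that would replicate. We assume jointly Gaussian measurements, with arbitrary covariance and any number of variables. The search spaces are fixed in advance, the selection rule is arbitrary, and the sample size $D$ tends to infinity.

We first show that any fixed number of selected variates can be jointly coupled to their population law so that each moves by at most $\omega+o(1)$ standard deviations. Here $\omega$, assumed bounded, is the Gaussian width of that variate's search space divided by $\sqrt D$. The bound is attained for every search space. It follows that, for $\omega_1,\omega_2$ bounded away from one, selection changes the angle between two variates by at most $\arcsin\omega_1+\arcsin\omega_2+o(1)$.

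With $o(D)$ predictors we obtain a bound that needs no knowledge of the covariance. Let $r_0$ be the largest correlation that the outcome search space achieves with a simulated noise predictor. A reported correlation $\hat r$ that exceeds $r_0$ by a fixed margin certifies a true correlation of at least $\sin(\arcsin\hat r-\arcsin r_0)-o(1)$. Both angle laws are attained in examples. We give no rates for the error terms.

## 1 Introduction

Joint analysis of structural imaging (SI) and functional connectivity (FC) asks where the two modalities are associated, and how strongly. Connectomes usually have more edges than studies have subjects. Investigators therefore answer the first question by selecting variables, and the second by canonical correlation analysis (CCA) of the variables selected.

The multi-level network association method (MOAT) of Lu et al. (2023) is an example. From 105 SI measures and 30,135 connections in 4,242 subjects, it extracts 23 measures and 1,316 connections among 79 regions. The first canonical correlation of this block is 0.81. A permutation test addresses whether an association exists, but it does not say how much of the 0.81 would survive in new subjects. Dinga et al. (2019) showed empirically that selection followed by CCA can produce very large correlations from noise.

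Three lines of theory bear on this question.

- **Random matrix theory** describes CCA exactly when the number of variables is proportional to the sample size (Wachter, 1980; Johnstone, 2008; Bao et al., 2019; Bykhovskaya and Gorin, 2023). The variables must be fixed beforehand.
- **Post-selection inference** treats selected means (Andrews et al., 2024; Zrnic and Fithian, 2024) and network structure (Auerbach et al., 2026). Fan et al. (2018) study the maximum spurious correlation under independence, for small selected sets.
- **Gaussian comparison** (Gordon, 1985, 1988) handles arbitrary search spaces with sharp constants, and underlies precise results for regression (Thrampoulidis et al., 2015; Zhou et al., 2021). It concerns a single fitted direction, whereas CCA fits two that may be dependent.

The last restriction matters even for unconstrained searches. Montanari and Zhou (2022) asked how far a data-selected $k$-dimensional projection of a Gaussian sample can be from Gaussian, in Wasserstein distance. They found the exact radius for $k=1$, and bounds for $k\ge2$.

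We make three contributions. First, we prove an asymptotic form of Gordon's inequality for several directions at once (Proposition 1). It gives the exact Wasserstein radius of selection for every fixed $k$ and all search spaces of width $O(\sqrt D)$ (Theorem 1). Second, we deduce a sharp bound on the inflation of a correlation (Theorem 2). It extends Wachter's formula, as an upper bound, from two independent subspaces to two arbitrary and arbitrarily dependent search spaces. Third, when the predictors are few, we show that the fit to pure noise sharply bounds the inflation under every alternative (Theorem 3). To our knowledge these results are new. The first borrows tools from spin glass theory, which we credit in Section 2.3.

Section 2 states the results. Section 3 shows that they are sharp, Section 4 examines the reported value 0.81, and Section 5 discusses limitations. The longer proofs are in the appendices.

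## 2 Our method

### 2.1 Data structure and problem set up

Each subject supplies $m$ SI measures, $\binom n2$ connections and $P$ confounders. Given the confounders, we assume that subjects are independent and that their $N=m+\binom n2$ measurements are jointly Gaussian. The mean is linear in the confounders, and the common covariance $\Sigma$ is arbitrary.

After regressing out the intercept and confounders, the data are equivalent to $G\Sigma^{1/2}$. Here $G$ is a $D\times N$ matrix of independent standard Gaussians, and $D$ is the number of residual degrees of freedom.

A *variate* is a linear combination of the measurements with unit variance. We identify the variate with weights $a$ with the unit vector $u=\Sigma^{1/2}a$, so that its vector of scores is $Gu$. Define the population and sample angles
$$\phi(u,v)=\angle(u,v),\qquad \hat\phi(u,v)=\angle(Gu,Gv).$$
Then $\hat r=\cos\hat\phi$ is the reported correlation, and $\rho=\cos\phi$ is the correlation of the same two variates in new subjects.

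Throughout, $D\to\infty$. Everything not declared fixed, including $N$ and $\Sigma$, may vary arbitrarily with $D$. "With high probability" means with probability tending to one.

### 2.2 Multi-level search spaces

A *search space* $A$ is a nonempty closed set of variates that does not depend on the data. For MOAT, $A_1$ contains the combinations of any admissible set of SI measures, and $A_2$ contains the combinations of edges in any admissible sub-network. Put
$$w(A)=\mathbb E\sup_{u\in A}\langle g,u\rangle,\qquad \omega(A)=w(A)/\sqrt D,$$
where $g$ is standard Gaussian. If $A$ lies in a union of $K$ subspaces of dimension at most $q$, Gaussian concentration gives, for every $\Sigma$,
$$w(A)\le\sqrt q+\sqrt{2\log K}.\tag{1}$$

### 2.3 How far selection can move the data

For $U=(u_1,\dots,u_k)$, let $\hat P_U$ be the empirical law of the rows of $GU$, and let $P_U=N(0,U^\top U)$ be their population law. Write $W_2$ for the quadratic Wasserstein distance.

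**Theorem 1 (Exact radius of selection).** *Fix $k$, $M$ and $\epsilon>0$, and suppose $\omega_j=\omega(A_j)\le M$ for $j\le k$. With high probability, every $U\in A_1\times\dots\times A_k$ admits a coupling $(\hat Z,Z)$ of $\hat P_U$ and $P_U$ with*
$$\|\hat Z_j-Z_j\|_{L^2}\le\omega_j+\epsilon\qquad(j=1,\dots,k).$$
*Moreover,*
$$\sup_{U}W_2(\hat P_U,P_U)=(\omega_1^2+\dots+\omega_k^2)^{1/2}+o_P(1).$$

The proof is in Appendix B. For orthonormal $k$-frames in $\mathbb R^q$ with $q/D\to c$, the theorem bounds the radius by $\sqrt{kc}$. The top $k$ right singular vectors of $G$ attain this value, since each has scores of root mean square $1+\sqrt c+o_P(1)$. The radius studied by Montanari and Zhou (2022) is therefore $\sqrt{kc}$ for every $k$.

The main step is the following comparison. Matrix norms and inner products are Frobenius unless marked otherwise.

**Proposition 1.** *Fix $k$ and $M$. Let $\mathcal T\subset\mathbb R^{N\times k}$ have at most $e^{MD}$ elements, all with the same Gram matrix $U^\top U=Q$, where $\operatorname{tr}Q\le M$. For every 1-Lipschitz $\Psi:\mathbb R^{D\times k}\to\mathbb R$,*
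$$\mathbb E\max_{U\in\mathcal T}\Psi(GU)\le\mathbb E\Psi(HQ^{1/2})+\max_{C\succeq0,\ \operatorname{tr}C\le1}\mathbb E\max_{U\in\mathcal T}\langle gC^{1/2},U\rangle+o(\sqrt D).$$
*Here $H\in\mathbb R^{D\times k}$ and $g\in\mathbb R^{N\times k}$ are standard Gaussian, and the error is uniform in $N$, $\mathcal T$ and $\Psi$.*

A suitable linear $\Psi$ gives equality. So, to first order, no Lipschitz statistic can be overfitted more than a linear one.

For $k=1$ the proposition is Gordon's. For $k\ge2$ the usual interpolation fails, because the antisymmetric part of $U^\top U'$ produces a term of unknown sign. Appendix A removes this term with three ideas from spin glass theory:

- the identities of Ghirlanda and Guerra (1998), used as in Talagrand's (2011) positivity principle;
- the observation that such identities force overlap matrices to be symmetric (Panchenko, 2018);
- the device of obtaining them at a maximizer of a penalized free energy (Mourrat, 2021).

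### 2.4 Inflation of canonical correlations

**Theorem 2 (Angles add).** *Fix $c>0$ and suppose $\omega_1,\omega_2\le1-c$. Then*
$$\sup_{u\in A_1,\,v\in A_2}|\hat\phi(u,v)-\phi(u,v)|\le\arcsin\omega_1+\arcsin\omega_2+o_P(1).$$

*Proof.* Take the coupling of Theorem 1 with $\epsilon<c$, and work in its $L^2$ space. There $\angle(Z_1,Z_2)=\phi$ and $\angle(\hat Z_1,\hat Z_2)=\hat\phi$. Since $Z_j$ is a unit vector, $\angle(\hat Z_j,Z_j)\le\arcsin(\omega_j+\epsilon)$. Apply the triangle inequality for angles. ∎

The bound is simultaneous, so it covers greedy peeling, exhaustive search and any choice of canonical weights. It involves the two modalities only through their separate widths.

### 2.5 Inference for an extracted sub-network

Widths depend on the unknown covariance, and (1) can be crude. We now replace the width by an observable quantity. Draw $\xi\sim N(0,I_D)$ independently of the data, and define the *noise benchmark*
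$$r_0=\sup_{v\in A_2,\ Gv\ne0}\big[\cos\angle(\xi,Gv)\big]_+ .$$

**Theorem 3 (Subtracting the noise angle).** *Suppose $A_1$ spans a subspace of dimension $o(D)$, as it does when $m=o(D)$. Let $A_2$ be any search space, and fix $\epsilon>0$. With high probability, for all $u\in A_1$ and $v\in A_2$ with $Gv\neq0$,*
$$\min\{\phi(u,v),\pi/2\}\le\hat\phi(u,v)+\arcsin r_0+\epsilon.$$

The proof is in Appendix C. The theorem justifies the following procedure.

> **Algorithm 1: a lower bound for the selected correlation**
>
> 1. Fix the admissible sub-networks and a tolerance $\epsilon$.
> 2. Select a sub-network and two variates by any method, and record $\hat r$.
> 3. Simulate a Gaussian noise predictor. Compute its largest multiple correlation $r_0$ with an admissible sub-network.
> 4. Put $\gamma=\arcsin\hat r-\arcsin r_0-\epsilon$. If $\gamma>0$, report $\rho\ge\sin\gamma$. Otherwise report no bound.

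Ignoring $\epsilon$, the report is
$$\rho\ \ge\ \hat r\sqrt{1-r_0^2}-r_0\sqrt{1-\hat r^2}.\tag{2}$$
This also bounds the population canonical correlation of the selected block from below. An upper bound on $r_0$ may be used in Step 3. The value found by a heuristic search is not sufficient.

## 3 Worked examples

### 3.1 Both angle laws are attained

**Proposition 2.** *Fix $\omega_1,\omega_2\in[0,1)$, put $\psi_j=\arcsin\omega_j$, and fix $\phi\in[\psi_1+\psi_2,\pi]$. There are search spaces with $\omega(A_j)\to\omega_j$ in which every pair has population angle $\phi+o(1)$, while some pair has sample angle $\phi-\psi_1-\psi_2+o_P(1)$. If $\omega_1=0$, one predictor suffices and $r_0\to\omega_2$ in probability.*

*Proof.* Take unit vectors $z_1,z_2$ at angle $\phi$, and let $\tau\to0$. Let $E_1,E_2$ be subspaces orthogonal to each other and to $z_1,z_2$, with $\dim E_j=\lceil\omega_j^2D/\tau^2\rceil$. Put
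$$A_j=\{\sqrt{1-\tau^2}\,z_j+\tau a:\ a\in E_j,\ \|a\|=1\},$$
or $A_j=\{z_j\}$ if $\omega_j=0$. The widths and population angles are as stated.

If $\omega_j>0$, the restriction of $\tau G/\sqrt D$ to $E_j$ has a nontrivial kernel and $D$ singular values equal to $\omega_j+o_P(1)$. It therefore maps the unit sphere onto a set that lies between two balls of radius $\omega_j+o_P(1)$. So the nearly unit vector $Gz_j/\sqrt D$ can be turned through an angle $\psi_j+o_P(1)$ in any direction, and no further. Turn the two vectors toward each other for the first claim, and turn $Gz_2$ toward $\xi$ for the second. ∎

In particular, the right side of (2) cannot be raised at any point with $0<r_0<\hat r<1$.

### 3.2 Selecting regions and selecting edges

Suppose there are $e^{o(D)}$ admissible blocks, each with $s$ predictors and $q$ edges. Let $s/D\to c_1$ and $q/D\to c_2$, with $c_1+c_2<1$. By (1) and Theorem 2, the angle changes by at most
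$$\arcsin\sqrt{c_1}+\arcsin\sqrt{c_2}+o_P(1),$$
whatever the true association. The sine of the limiting angle is $\sqrt{c_1(1-c_2)}+\sqrt{c_2(1-c_1)}$. This is Wachter's limit for the largest canonical correlation of a single nonsingular block under independence, so that case attains the bound.

A complete sub-network with $O(D)$ edges has $O(\sqrt D)$ regions. There are $e^{o(D)}$ such sub-networks when $\log n=o(\sqrt D)$. Choosing the regions then adds nothing, to first order, to the worst-case inflation caused by fitting the weights. Choosing individual edges can add a great deal, as Section 4 shows.

### 3.3 Many independent candidates

Let $A_2$ consist of $e^{hD}$ orthogonal variates. Then $\omega_2\to\sqrt{2h}$, whereas the measure of spherical caps gives $r_0^2\to1-e^{-2h}$. Theorem 2 gives nothing once $h\ge1/2$, but Theorem 3 remains informative for every $h$.

## 4 Study of the reported FC-SI association

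We use only the summaries published by Lu et al. (2023). The figures below evaluate asymptotic formulas and are not a reanalysis of their data. With four confounders, $D=4237$.

**A block fixed in advance.** With 23 predictors and 1,316 edges, the two angles in Theorem 2 are $4.2^\circ$ and $33.9^\circ$. Independent modalities would give a sample canonical correlation near $\sin38.1^\circ=0.62$. A reported value of $0.81=\cos35.9^\circ$ would guarantee $\rho\ge\cos74.0^\circ=0.28$, however the weights were chosen. Corrections designed for exact CCA on a fixed block can be less conservative.

**Freely selected edges.** Suppose all 30,135 edges are independent of each other and of a single predictor. Let $z_e\sim N(0,1)$ be the component of edge $e$ along that predictor's scores. Keep the set $F$ of 1,316 edges with largest $|z_e|$, which corresponds to a cutoff near $2.017$.

The residual Wishart matrix is independent of the $z_e$, so
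$$\frac{\hat r^2}{1-\hat r^2}\overset{d}{=}\frac{\sum_{e\in F}z_e^2}{\chi^2_{D-1316}}\approx\frac{7656}{2921},\qquad \hat r\approx0.85 .$$
In this model, noise alone exceeds the reported value.

Real connections are dependent, and MOAT concentrates its edges within a set of regions. The calculation therefore does not show that the reported association is spurious. It shows that 0.81 cannot be interpreted without a benchmark. Treating the 105 predictors as few, (2) gives:

| Benchmark $r_0$ | 0.60 | 0.70 | 0.81 or more |
|---|---|---|---|
| Lower bound on $\rho$ | 0.30 | 0.17 | none |

## 5 Discussion

Under Gaussian sampling, the worst-case cost of selection is additive on the scale of angles. When the predictors are few, that cost can be measured by fitting noise.

The results have three limitations. They require joint Gaussianity. Their error terms are uniform but not quantified. Finally, computing $r_0$ may require a combinatorial search.

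We have not proved a sharp version of Theorem 2 in which both widths are replaced by noise benchmarks. Inequality (C.2) below gives a conservative version.

## Appendix A. Proof of Proposition 1

In all appendices, *concentration* means the following fact. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2L^2}$.

For two matrices $U,U'$ with $k$ columns and squared norm at most $M$, put
$$R=U^\top U',\qquad \sigma(U,U')=\tfrac12\|R-R^\top\|^2 .$$

### A.1 Symmetry of overlaps

**Lemma A.1.** *For each $\eta>0$ there is $\ell_0=\ell_0(\eta,k,M)$ such that, among any $\ell_0$ such matrices, two have $\sigma<\eta$.*

*Proof.* Partition the bounded range of $R$ into cells of diameter $\delta$. Colour each pair $i<j$ by the cell containing $U_i^\top U_j$. By Ramsey's theorem, a long enough list contains $2p$ matrices whose pairs all have the same colour. Let $R_0$ be one of their overlaps. Let $\bar U$ and $\bar U'$ be the averages of the first $p$ and the last $p$.

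Then $\bar U^\top\bar U'=R_0+O(\delta)$. Both $\|\bar U\|^2$ and $\|\bar U'\|^2$ equal $\operatorname{tr}R_0+O(\delta+1/p)$. Hence $\|\bar U-\bar U'\|^2=O(\delta+1/p)$, and $R_0$ is within $O(\sqrt{\delta+1/p})$ of the symmetric matrix $\bar U^\top\bar U$. Take $\delta$ small and $p$ large. ∎

Let $U^1,U^2,\dots$ be conditionally independent draws from a random probability measure on $\mathcal T$, and let $\mathbf E$ average over all the randomness. For a symmetric function $K$ of two matrices, write $K_{ij}=K(U^i,U^j)$. Consider the property that, for each fixed $\ell\geq1$ and uniformly over functions $f(U^1,\dots,U^\ell)$ with $|f|\le1$,
$$\ell\,\mathbf E[fK_{1,\ell+1}]=\mathbf E[f]\,\mathbf E[K_{12}]+\sum_{j=2}^{\ell}\mathbf E[fK_{1j}]+o(1).\tag{A.1}$$
It is linear in $K$ and holds for constants.

**Lemma A.2.** *For each $\eta>0$ there is $J=J(\eta,k,M)$ with the following property. If $\sigma,\sigma^2,\dots,\sigma^J$ satisfy (A.1), then $p=\mathbf E\,1\{\sigma_{12}\ge\eta\}$ has $\limsup p\le\eta$.*

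*Proof.* Take $\ell_0$ from Lemma A.1 for $\eta/2$, and choose $\eta=\eta_1>\dots>\eta_{\ell_0}=\eta/2$. Let $f_\ell$ indicate that $\sigma_{ij}\ge\eta_\ell$ for all $i<j\le\ell$, and put $p_\ell=\mathbf Ef_\ell$. Then $p_1=1$ and $p_{\ell_0}=0$.

Let $\varphi_\ell$ be continuous with values in $[0,1]$, equal to one on $[0,\eta_{\ell+1}]$ and zero on $[\eta_\ell,\infty)$. Then
$$f_{\ell+1}\ge f_\ell\Big(1-\sum_{i\le\ell}\varphi_\ell(\sigma_{i,\ell+1})\Big).$$
Choose $J$ so that each $\varphi_\ell$ is within $\tau$ of a polynomial of degree at most $J$ on the range of $\sigma$. Then (A.1) holds for $\varphi_\ell(\sigma)$ with an additional error of at most $2\ell\tau$.

For $f=f_\ell$ the sum on the right of (A.1) vanishes, and $\mathbf E\varphi_\ell(\sigma_{12})\le1-p$. By symmetry of the draws,
$$p_{\ell+1}\ge p\,p_\ell-2\ell\tau-o(1).$$
Iterating gives $p^{\ell_0-1}\le\ell_0^2\tau+o(1)$. Take $\tau=\eta^{\ell_0-1}/\ell_0^2$. ∎

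### A.2 The interpolation

**Step 1: smoothing and perturbation.** Fix $\epsilon>0$. Choose $J$ so that the hypothesis of Lemma A.2 implies $\limsup\mathbf E\sqrt{\sigma_{12}}\le\epsilon^2$.

The regularization of Lasry and Lions (1986) approximates a 1-Lipschitz function within $2\lambda$ by a 1-Lipschitz function with $1/\lambda$-Lipschitz gradient. Apply it with $\lambda=D^{7/16}$, and then mollify. At a cost of $o(\sqrt D)$, we may thus assume that $\Psi$ has bounded derivatives of all positive orders and that $\|\nabla^2\Psi\|_{\rm op}\le D^{-7/16}$. Put
$$V=\nabla\Psi,\qquad \Gamma=V^\top V.$$
Then $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le1$.

We have $\sigma=K_+-K_-$, where
$$K_+=(\operatorname{tr}R)^2+\|R\|^2,\qquad K_-=(\operatorname{tr}R)^2+\operatorname{tr}(R^2).$$
Both are positive semidefinite kernels. Indeed, $\|R\|^2=\langle UU^\top,U'U'^\top\rangle$, and $K_-=\langle U\otimes U,(I+S)(U'\otimes U')\rangle$, where the orthogonal involution $S$ swaps the two column indices. Both kernels are bounded on $\mathcal T$ and have constant diagonal there. Let $h_1,h_2,\dots$ be independent centred Gaussian processes whose covariances are the finitely many kernels $K_+^aK_-^b$ with $1\le a+b\le J$.

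Set $\beta=\sqrt D/\epsilon$, $s=D^{7/8}$ and
$$Z_t(U)=\sqrt t\,GU+\sqrt{1-t}\,HQ^{1/2}.$$
For $\theta=(\Theta,x)$, with $\Theta\in\mathbb R^{k\times k}$ and one real $x_i$ for each $h_i$, put $\Xi=\beta\Psi+s\langle\Theta,\Gamma\rangle$ and
$$\mathcal H(U)=\Xi(Z_t(U))+\beta\langle gC^{1/2},U\rangle+\sqrt s\sum_ix_ih_i(U).$$
Let $\hat F=\log\sum_Ue^{\mathcal H(U)}$ and $F(t,C,\theta)=\mathbb E\hat F$. The draws $U^j$ now come from the measure $\mu\propto e^{\mathcal H}$.

**Step 2: a maximizer.** Let $\theta_0=(0,\mathbf 1)$, and maximize
$$F(t,C,\theta)-D\|\theta-\theta_0\|^2-Dt\tag{A.2}$$
over all $\theta$, all $t\in[0,1]$, and all $C\succeq0$ with $\operatorname{tr}C\le1-t$. Jensen's inequality gives
$$|F(t,C,\theta)-F(t,C,0)|=O\big(s(1+\|\theta\|^2)\big).$$
So for large $D$ a maximizer exists, and it has $\theta=\theta_0+o(1)$. We work at this point.

For bounded $\theta$ we have $\nabla\Xi=\beta V+O(D^{7/16})$. Thus $\hat F$ is $O(\sqrt D)$-Lipschitz in the underlying Gaussians, and $\mathbb E|\hat F-F|=O(\sqrt D)$.

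**Step 3: concentration at the maximizer.** Fix a coordinate direction $e$ of $\theta$. Let $X(U)$ be the derivative of $\mathcal H(U)$ in that direction, and put $\bar X=\mathbf EX=\partial_eF$. Maximality gives
$$F(\theta+ye)-F(\theta)-y\bar X\le Dy^2\qquad\text{for all }y.$$
For $y>0$, Jensen's inequality under $\mu$ gives
$$y\,\mu(|X-\bar X|)\le\log2+\max_\pm\big[\hat F(\theta\pm ye)-\hat F(\theta)\mp y\bar X\big].$$
Take expectations with $y=D^{-1/4}$ to obtain
$$\mathbf E|X-\bar X|=O(D^{3/4})=o(s).\tag{A.3}$$
For the coordinates of $\Theta$, this says that
$$\mathbf E\|\Gamma-\bar\Gamma\|=o(1),\tag{A.4}$$
where $\Gamma$ is evaluated at $Z_t(U^1)$ and $\bar\Gamma=\mathbf E\Gamma$.

Now take $X=\sqrt s\,h_i$, and let $K$ be the covariance of $h_i$. Gaussian integration by parts gives
$$\mathbf E[fX(U^1)]=sx_i\,\mathbf E\Big[f\Big(\sum_{j\le\ell}K_{1j}-\ell K_{1,\ell+1}\Big)\Big],\qquad \bar X=sx_i\,\mathbf E[K_{11}-K_{12}].$$
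Since $K_{11}$ is constant and $x_i\to1$, (A.3) yields (A.1) for $K$. By linearity, (A.1) holds for $\sigma,\dots,\sigma^J$. Therefore
$$\mathbf E\sqrt{\sigma_{12}}\le\epsilon^2+o(1).\tag{A.5}$$

**Step 4: the maximizer has $t=0$.** Suppose $t>0$. Then the direction $(\dot t,\dot C)=(-1,\bar\Gamma)$ is feasible.

Corresponding rows of $Z_t(U)$ and $Z_t(U')$ have cross-covariance $tR+(1-t)Q$. This does not depend on $t$ when $U=U'$, so the Hessian of $\Xi$ drops out of the Gaussian interpolation formula. Write $R=U^{1\top}U^2$ and $V_j=V(Z_t(U^j))$. The one-sided derivative in the chosen direction is
$$\dot F=\frac{\beta^2}2\,\mathbf E\big\langle Q-R,\ \bar\Gamma-V_1^\top V_2\big\rangle+o(D).$$
By (A.4), we may replace $\bar\Gamma$ by $(V_1^\top V_1+V_2^\top V_2)/2$. The symmetric parts of the two factors are then
$$\tfrac12(U^1-U^2)^\top(U^1-U^2)\quad\text{and}\quad\tfrac12(V_1-V_2)^\top(V_1-V_2).$$
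Both are positive semidefinite, so their inner product is nonnegative. The antisymmetric parts have norms at most $\sqrt{\sigma_{12}}$ and $1$. By (A.5), $\dot F\ge-D/2-o(D)$.

The term $-Dt$ in (A.2) contributes $+D$ in this direction. So (A.2) strictly increases, which contradicts maximality.

**Step 5: conclusion.** At $t=0$, the matrix $Z_t(U)$ does not depend on $U$. Compare the maximizer with the point $(1,0,\theta_0)$, and use $|\mathcal T|\le e^{MD}$:
$$\beta\,\mathbb E\max_U\Psi(GU)-D\le\beta\,\mathbb E\Psi(HQ^{1/2})+\beta\,\mathbb E\max_U\langle gC^{1/2},U\rangle+MD+O(s).$$
After division by $\beta$, the error is $(M+1)\epsilon\sqrt D+o(\sqrt D)$. Since $\epsilon$ was arbitrary, the proposition follows. ∎

## Appendix B. Proof of Theorem 1

We use three standard facts.

- For bounded $T$, $\mathbb E\sup_{u\in T}\|Gu\|\le w(T)+\sqrt D\sup_T\|u\|$ (Gordon, 1985).
- For $D'\ge D$, the singular values of a $D\times D'$ Gaussian matrix lie within $2\sqrt D$ of $\sqrt{D'}$ with high probability (Vershynin, 2018).
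- A bounded set $A$ has partitions $\mathcal A_l$, with at most $2^{2^l}$ cells, such that $\sum_l2^{l/2}\operatorname{diam}\mathcal A_l(u)\le c_0w(A)$ for every $u\in A$. Here $\mathcal A_l(u)$ is the cell containing $u$, and $c_0$ is universal. This is the majorizing measure theorem (Talagrand, 2014).

**Lemma B.1 (Discretization).** *Let $\omega(A)\le M$ and fix $\epsilon\in(0,1/4)$. After appending coordinates to $\mathbb R^N$ and independent columns to $G$, there is a deterministic set $\tilde A$ of size $e^{O(D)}$ with $\omega(\tilde A)\le\omega(A)+3\epsilon$ for large $D$. With high probability, each $u\in A$ has some $\tilde u\in\tilde A$ with*
$$\|\tilde u-u\|+\|G\tilde u-Gu\|/\sqrt D\le c_M\epsilon ,$$
*where $c_M$ depends only on $M$.*

*Proof.* Put $L=\lceil c_0M/\epsilon\rceil$, and consider the $L$ levels $l$ with $D\le2^l<2^LD$. Call a cell $B$ at such a level *good* if $2^{l/2}\operatorname{diam}B\le\epsilon\sqrt D$. The good cells cover $A$, have diameter at most $\epsilon$, and number $e^{O(D)}$. Choose a point $u_B$ in each.

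By concentration, each supremum below deviates from its mean by more than $2\epsilon\sqrt D$ with probability at most $2e^{-2\cdot2^l}$. A union bound shows that, with high probability, all good cells satisfy
$$\sup_{u\in B}\|G(u-u_B)\|\le w(B)+3\epsilon\sqrt D,\qquad \sup_{u\in B}\langle g,u-u_B\rangle\ge w(B)-2\epsilon\sqrt D.\tag{B.1}$$

Append a space $E$ of dimension $\lceil D/\epsilon^2\rceil$, and put $\tau_B=\epsilon w(B)/\sqrt D\le\epsilon M$. Let $\tilde A$ consist of the points $u_B+\tau_Ba$, where $a$ ranges over a minimal $\epsilon$-net of the unit ball of $E$.

With high probability, the singular values of $\tau_BG|_E$ lie between $(1-2\epsilon)w(B)$ and $(1+3\epsilon)w(B)$. By (B.1), each $G(u-u_B)$ is then within $O(\epsilon\sqrt D)$ of some $\tau_BGa$. This proves the approximation.

Finally, $\tau_B\|g|_E\|=(1+o_P(1))w(B)$ uniformly in $B$. So (B.1) gives
$$\sup_{\tilde A}\langle g,\cdot\rangle\le\sup_A\langle g,\cdot\rangle+(2\epsilon+o_P(1))\sqrt D.$$
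Both suprema are within $O_P(1)$ of their means, which proves the width bound. ∎

*Proof of Theorem 1.* For a coupling $\pi$ of $\hat P_U$ and $P_U$, write $c_j(\pi)=\mathbb E_\pi(\hat Z_j-Z_j)^2$. We first show that, for fixed positive weights $\lambda_j$ with sum one,
$$\sup_U\min_\pi\sum_j\lambda_jc_j(\pi)\le\sum_j\lambda_j\omega_j^2+o_P(1).\tag{B.2}$$
The minimum is the squared Wasserstein distance after column $j$ is multiplied by $\sqrt{\lambda_j}$. Make this rescaling. By Lemma B.1, at an arbitrarily small cost, we may assume that each $A_j$ has $e^{O(D)}$ elements.

Split the matrices $U$ into boundedly many classes, each with a matrix $Q$ such that $0\preceq Q-U^\top U\preceq\epsilon^2I$. Append to $U$ the $k$ rows $(Q-U^\top U)^{1/2}$. All matrices in a class now have Gram matrix $Q$. With high probability this changes both laws by $O(\epsilon)$ in $W_2$, and it changes the widths by $O(1)$.

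Apply Proposition 1 to each class, with
$$\Psi(Z)=\sqrt D\,W_2\big(\text{empirical law of the rows of }Z,\ N(0,Q)\big).$$
This function is 1-Lipschitz. Also $\mathbb E\Psi(HQ^{1/2})=o(\sqrt D)$, by the law of large numbers in the fixed dimension $k$. For $\operatorname{tr}C\le1$,
$$\mathbb E\max_U\langle gC^{1/2},U\rangle\le\sum_j\sqrt{C_{jj}\lambda_j}\,w(A_j)+O(1)\le\Big(D\sum_j\lambda_j\omega_j^2\Big)^{1/2}+O(1).$$
By concentration, $\max_U\Psi(GU)$ is within $O_P(1)$ of its mean. This proves (B.2).

With high probability all the $c_j(\pi)$ are bounded by a constant depending on $M$. A finite net therefore extends (B.2) uniformly to the whole simplex of weights. For each $U$, the vectors $(c_j(\pi))_{j\le k}$ form a compact convex set. The minimax theorem then gives a single coupling with $\max_j[c_j(\pi)-\omega_j^2]\le o_P(1)$, uniformly in $U$. This proves both upper bounds.

For the lower bound, choose each $u_j$ to maximize the sample mean of its scores. That mean is $\omega_j+o_P(1)$, while $Z_j$ has mean zero. Every coupling therefore has $c_j\ge\omega_j^2-o_P(1)$. ∎

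## Appendix C. Proof of Theorem 3

We use Gordon's inequality in the following form. If the vectors in $T$ have common norm $\varrho$, $\Psi$ is 1-Lipschitz and $f$ is bounded, then
$$\mathbb E\sup_{a\in T}[\Psi(Ga)+f(a)]\le\mathbb E\Psi(\varrho h)+\mathbb E\sup_{a\in T}[\langle g,a\rangle+f(a)],\tag{C.1}$$
where $g,h$ are standard Gaussian vectors. This follows from the min–max theorem of Gordon (1985) on writing $\Psi(z)=\sup_y[\Psi(y)-\|z-y\|]$. If the norms are only $\varrho+o(1)$, padding with one coordinate gives (C.1) with an error $o(\sqrt D)$.

Rotate $\mathbb R^D$ so that $\xi$ is the first axis, and choose $v\in A_2$ to maximize the first coordinate of $Gv$. The other rows of $G$ are independent of this choice. Hence
$$\tan(\arcsin r_0)\ge(1-o_P(1))\,\omega(A_2)-o_P(1).\tag{C.2}$$

The plan is to show that excessive inflation forces a large noise benchmark on a subsample. The next lemma transfers this to the full sample.

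**Lemma C.1.** *For $D'\le D$, the benchmark $r'$ of a sample of size $D'$ can be coupled with $r_0$ so that $D'r'^2\le Dr_0^2+o_P(D)$.*

*Proof.* Condition on $G$, and let $\mathcal K=\{tGv:t\ge0,\ v\in A_2\}$. Let $W$ be an independent $D\times(D-D')$ Gaussian matrix, and let $\Pi$ project onto the orthogonal complement of its columns. Unconditionally, $(\Pi\xi,\Pi G)$ is a sample of size $D'$. We have
$$\operatorname{dist}(\xi,\mathcal K)^2=\|\xi\|^2(1-r_0^2),\qquad \Delta^2:=\inf_y\operatorname{dist}(\xi+Wy,\mathcal K)^2=\|\Pi\xi\|^2(1-r'^2).$$

Apply (C.1) to the matrix $[\xi,W]$ and the unit vectors $(a_0,a')$, with $\Psi=-\operatorname{dist}(\cdot,\mathcal K)$ and $f=-\sqrt{D-D'}\,\|a'\|$. Together with concentration, this gives, uniformly in $(a_0,a')$,
$$\operatorname{dist}(a_0\xi+Wa',\mathcal K)+\sqrt{D-D'}\,\|a'\|\ge\operatorname{dist}(\xi,\mathcal K)-O_P(1).$$
Take $(a_0,a')$ proportional to $(1,y)$, for a nearly optimal $y$. Since $\mathcal K$ is a cone, the Cauchy–Schwarz inequality gives
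$$\sqrt{\Delta^2+D-D'}\ge\operatorname{dist}(\xi,\mathcal K)-O_P(1).$$
Squaring proves the lemma. ∎

*Proof of Theorem 3.* Suppose the theorem fails along a subsequence with probability bounded away from zero.

**Step 1: reduction to a fixed predictor.** Round $\arcsin r_0$ up to a fine grid. We obtain fixed $\psi\in(0,\pi/2)$ and $\epsilon>0$ such that, with probability bounded away from zero, $r_0\le s:=\sin\psi$ and some pair has
$$\hat\phi\le\min\{\phi,\pi/2\}-\psi-3\epsilon.$$
By (C.2), $\omega(A_2)=O(1)$. We will show that $r_0>s$ with high probability, which is a contradiction.

With high probability, $G/\sqrt D$ is a $(1+o(1))$-isometry on the span of $A_1$, and $\sup_v\|Gv\|=O(\sqrt D)$. The unit sphere of that span has a net of angular mesh $\epsilon/2$ and size $e^{o(D)}$. So there is a deterministic $u$ for which, with probability at least $e^{-o(D)}$, these events hold and some $v$ satisfies the display with $\epsilon$ in place of $3\epsilon$.

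Write $v=\cos\phi(u,v)\,u+e$ with $e\perp u$. Take $Gu$ as the first axis of $\mathbb R^D$. Then
$$Gv=\big(\cos\phi(u,v)\|Gu\|+\langle g_0,e\rangle,\ G'e\big),$$
where $g_0$ and $G'$ are independent standard Gaussians.

Divide the ranges of $\phi(u,v)$, $\langle g_0,e\rangle/\sqrt D$ and $\|G'e\|/\sqrt D$ into bins of length $1/D$, and pass to a further subsequence. This gives constants $\phi,\alpha,b$ and a deterministic compact set $T$ of residuals $e$, whose variates have angle $\phi+o(1)$ with $u$. They have two properties.

1. The point $(\cos\phi+\alpha,b)$ lies in the closed sector of polar angles $[0,\vartheta]$, where $\vartheta=\min\{\phi,\pi/2\}-\psi-\epsilon\ge0$.
2. With probability at least $e^{-o(D)}$,
$$\min_{e\in T}\max\big\{|\langle g_0,e\rangle-\alpha\sqrt D|,\ \|G'e\|-b\sqrt D\big\}=o(\sqrt D).\tag{C.3}$$

The left side of (C.3) is 1-Lipschitz in $(g_0,G')$. By concentration, (C.3) therefore holds with high probability, after enlarging the $o(\sqrt D)$ term.

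**Step 2: a planar inequality.** Put $\delta=(\sin\phi-b)_+$. We claim that there is $\kappa\in[s^2,1)$ such that, with $\nu=s^2/\kappa$,
$$\alpha^2+(1-\nu)\delta^2>s^2\Big(\cos^2\phi+\frac{b^2}{1-\kappa}\Big).\tag{C.4}$$
For $\kappa=s^2$, this reads $|\alpha|>\chi(b)$, where $\chi(b)=(s^2\cos^2\phi+b^2\tan^2\psi)^{1/2}$. Let $b_0=\cos^2\psi\sin\phi$.

*Case $\phi>\pi/2$.* The sector condition gives $\alpha\ge|\cos\phi|+b\tan\psi>\chi(b)$.

*Case $\phi\le\pi/2$ and $b\le b_0$.* The sector is at distance $\sin(\psi+\epsilon)$ from $(\cos\phi,\sin\phi)$, so $\alpha^2+\delta^2>s^2$. If $b=0$, enlarge it slightly, which preserves this inequality and (C.3). Take $\kappa=1-b/\sin\phi$. The right side of (C.4) then equals $s^2-\nu\delta^2$, and the claim follows.

*Case $\phi\le\pi/2$ and $b>b_0$.* Here $\vartheta>0$ and $\alpha\ge\Lambda(b):=b\cot\vartheta-\cos\phi$. The point $(\cos\phi,b_0)$ is within distance $s$ of $(\cos\phi,\sin\phi)$, so it lies outside the sector and $\Lambda(b_0)>0$. The previous case, applied to $(\alpha,b)=(\Lambda(b_0),b_0)$, gives $\Lambda(b_0)>\chi(b_0)$. Since $\Lambda'=\cot\vartheta\ge\tan\psi\ge\chi'$, we obtain $\alpha>\chi(b)$.

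**Step 3: exchanging rows for width.** Let $D'=\lfloor\nu D\rfloor$. Split $G'$ into its first $D'-2$ rows $G_1$ and the remainder $G_2$.

The minimizer in (C.3) can be chosen as a function of $g_0$ and $G'^\top G'$. Its image $G'e$ then has a uniformly distributed direction. So, with high probability,
$$\|G_1e\|\le(b\sqrt\nu+o(1))\sqrt D,\qquad \|G_2e\|\le(b\sqrt{1-\nu}+o(1))\sqrt D .$$
Let $T'$ be the set of all $e\in T$ that satisfy the first inequality. It depends only on $G_1$.

Condition on $G_1$, and apply (C.1) to $G_2$. For any unit vector $(a_1,a_2)$ with $a_2\ge0$, this and concentration give
$$\sup_{e\in T'}\Big[a_1\langle g_0,e\rangle+a_2\big(\sqrt{(1-\nu)D}\,\sin\phi-\|G_2e\|\big)\Big]\le w(T')+o_P(\sqrt D).$$
Take $(a_1,a_2)$ proportional to $(\alpha,\delta\sqrt{1-\nu})$, and evaluate at the minimizer. We obtain
$$w(T')^2/D\ge\alpha^2+(1-\nu)\delta^2-o_P(1).\tag{C.5}$$

**Step 4: fitting noise on a subsample.** Consider a sample of size $D'$. Choose coordinates in which its noise predictor is the first axis and the scores of $u$ lie in the plane of the first two axes. Uniformly over $e\in T$, the scores of $v$ can be represented as
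$$\big(\langle g_1,e\rangle,\ \sqrt{\nu D}\cos\phi+\langle g_2,e\rangle,\ G_1e\big)+o_P(\sqrt D),$$
with $g_1,g_2,G_1$ independent.

Put $\lambda_2=\kappa\sqrt\nu\cos\phi$ and $\lambda_1=(w(T')^2/D-\lambda_2^2)_+^{1/2}$. By (C.4) and (C.5), there is a constant $c>0$ such that, with high probability,
$$\lambda_1^2\ge\frac{\kappa}{1-\kappa}\,\nu\big[(1-\kappa)^2\cos^2\phi+b^2\big]+c.\tag{C.6}$$
Choose $e\in T'$ to maximize $\langle\lambda_1g_1-\lambda_2g_2,e\rangle$. Given $G_1$, the vector $\lambda_2g_1+\lambda_1g_2$ is independent of this choice. By concentration,
$$\langle g_1,e\rangle=\lambda_1\sqrt D+O_P(1),\qquad\langle g_2,e\rangle=-\lambda_2\sqrt D+O_P(1).$$

After division by $\sqrt D$, the first coordinate of the score vector is $\lambda_1+o_P(1)$. The remaining coordinates have squared norm at most $\nu[(1-\kappa)^2\cos^2\phi+b^2]+o_P(1)$. By (C.6), there is a constant $c'>0$ such that $r'^2\ge\kappa+c'$ with high probability.

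Lemma C.1 now gives
$$r_0^2\ge\nu(\kappa+c')-o_P(1)=s^2+\nu c'-o_P(1).$$
This contradicts Step 1. ∎

## References

Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics* 139.

Auerbach, E., Auerbach, J. and McKenzie, S. (2026). Post-selection inference for network structure. arXiv:2607.00312.

Bao, Z., Hu, J., Pan, G. and Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. *Annals of Statistics* 47.

Bykhovskaya, A. and Gorin, V. (2023). High-dimensional canonical correlation analysis. arXiv preprint.

Dinga, R. et al. (2019). Evaluating the evidence for biotypes of depression. *NeuroImage: Clinical* 22.

Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Annals of Statistics* 46.

Ghirlanda, S. and Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. *Journal of Physics A* 31.

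Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* 50.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*. Springer.

Johnstone, I. M. (2008). Multivariate analysis and Jacobi ensembles. *Annals of Statistics* 36.

Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics* 55.

Lu, T., Zhang, Y., Lyzinski, V., Bi, C., Kochunov, P., Hong, E. and Chen, S. (2023). Evaluating the effects of high-throughput structural neuroimaging predictors on whole-brain functional connectome outcomes via network-based vector-on-matrix regression. arXiv:2310.18533.

Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv preprint.

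Mourrat, J.-C. (2021). Nonconvex interactions in mean-field spin glass models. *Probability and Mathematical Physics* 2.

Panchenko, D. (2018). Free energy in the mixed $p$-spin models with vector spins. *Annals of Probability* 46.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Volume II. Springer.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Conference on Learning Theory*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *Annals of Statistics* 8.

Zhou, L., Koehler, F., Sutherland, D. J. and Srebro, N. (2021). Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. arXiv preprint.

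Zrnic, T. and Fithian, W. (2024). A flexible defense against the winner's curse. arXiv:2411.18569.
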